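# THE INFORMATION LOST BY BOX SPLINE ESTIMATORS OF A MULTIVARIATE HÖLDER DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the exact order of the Shannon information lost when a sample is replaced by its box spline density estimator, and we determine when the estimator is asymptotically sufficient. The densities live on $[0,1]^d$, their logarithms lie in a Hölder ball of order $s$, and the grid width is at most $n^{-1/(2s+d)}$. The box spline, the dimension and $s>0$ are arbitrary. The answer depends not only on the approximation order of the spline, but also on which moments of a small cluster of points can be recovered from its spline coefficients. When $s$ does not exceed the approximation order, the same threshold governs Le Cam's deficiency.

2020 *Mathematics Subject Classification*: 62G07, 62B15, 62B10, 41A15.
*Key words and phrases*: density estimators, box spline, linear binning, asymptotic sufficiency, deficiency.

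**1. Introduction.** Dziedziul [9] carried Hall's central limit theorem for the integrated square error [10] over to box spline estimators, which extend those of Ciesielski [8]. For a sample $X=(X_1,\dots,X_n)$ in $\mathbb R^d$ they have the form

$$f_{h,n}(x)=\frac1{nh^d}\sum_{\alpha\in\mathbb Z^d}T_\alpha B_1(x/h-\alpha),\qquad T_\alpha=\sum_{j=1}^nB(X_j/h-\alpha),\tag{1}$$

where $B_1$ is a box spline and $B$ is a translate of a box spline. The advantage claimed for them in [9] is locality. An observation changes a bounded number of coefficients and can then be discarded. The central limit theorem describes the result for one loss function, but does not say what has been discarded. We ask two questions:

(i) How much of the sample's information about the density is missing from $f_{h,n}$?

(ii) For which $h$ can $f_{h,n}$ replace the sample for all statistical purposes?

Finitely many translates of $B_1$ are linearly independent, so $f_{h,n}$ and $T=(T_\alpha)$ determine each other. Only $B$ matters. The indicator of a cube gives bin counts, and a tensor product of hat functions gives linear binning.

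The effect of binning on particular estimators was studied by Hall and Wand [11]. In the theory that began with Nussbaum [16], bin counts are compared with a univariate sample by Carter [7], Brown, Carter, Low and Zhang [5], and Mariucci [15], who give sufficient conditions for asymptotic equivalence. Reiss [19] uses approximation spaces of higher order for multivariate Gaussian regression. The statistic $T$ is exactly sufficient in log-spline models (Stone [20], Barron and Sheu [2]), so spline approximation of $\log f$ gives another sufficient condition. We know of no published sharp condition for overlapping splines in the density model.

Approximation theory alone gives the wrong answer. Unlike bin counts, the coefficients of a continuous spline reveal an isolated observation exactly. On a fine grid, information is lost only in clusters too large to be decoded. We describe this by a sequence of integers attached to $B$, whose limit is the approximation order.

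EXAMPLE 1.1. Let $d=3$, let $\log f$ range over a Lipschitz ball, and let $h\le n^{-1/5}$. By Theorem 2.2, the estimator is asymptotically equivalent to the sample exactly when $h^{-3}$ is of larger order than

- $n^{3/2}$, for bin counts;
- $n^{6/5}$, for the piecewise linear hat function;
- $n^{9/8}$, for trilinear binning.

The last two splines have the same approximation order. Approximating $\log f$ gives $n^{3/2}$ in all three cases.

Section 2 states the results. Section 3 contains the facts about box splines and the examples. The theorems are proved in Section 4.

**2. Main theorems.** Let $V$ be a finite family of vectors in $\mathbb Z^d\setminus\{0\}$ spanning $\mathbb R^d$. The box spline $B(\cdot\mid V)$ is the density of $\sum_{v\in V}t_vv$, where the $t_v$ are independent and uniform on $[0,1]$. Let $B$ be any fixed translate of it. Its approximation order is

$$r=\min\{\#W: W\subset V,\ \operatorname{span}(V\setminus W)\ne\mathbb R^d\},$$

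which is $\varrho_V+1$ in the notation of [9]. Put

$$S_k(x_1,\dots,x_k)=\Big(\sum_{j=1}^kB(x_j-\alpha)\Big)_{\alpha\in\mathbb Z^d}.$$

DEFINITION 2.1. A polynomial $p$ is *$k$-recoverable* if $\sum_{j\le k}p(x_j)$ equals a Borel function of $S_k(x_1,\dots,x_k)$ almost everywhere on $\mathbb R^{dk}$. Let $r_k$ be the least degree of a polynomial that is not $k$-recoverable, with $r_k=\infty$ if there is none.

Thus $r_k=\infty$ means that $S_k$ determines the unordered points almost everywhere. By Lemma 3.2, the sequence $r_k$ is nonincreasing and eventually equal to $r$. Let

$$k_0=\min\{k:r_k<\infty\},\qquad k_1=\min\{k:r_k=r\}.$$

For $t>0$ let $m$ be the largest integer smaller than $t$, and set

$$[u]_t=\max_{|\gamma|=m}\sup_{x\ne y}\frac{|D^\gamma u(x)-D^\gamma u(y)|}{|x-y|^{t-m}},\qquad \|u\|_{C^t}=\max_{|\gamma|\le m}\|D^\gamma u\|_\infty+[u]_t .$$

Fix $s,L>0$. Let $\mathcal F$ consist of the probability densities $f=e^u1_{[0,1]^d}$ with $\|u\|_{C^s(\mathbb R^d)}\le L$, and let $P_f$ be the law of a sample of size $n$ from $f$.

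We use three measures of loss. The first is the conditional mutual information

$$I(n,h)=\sup_\pi I(f;X\mid T),$$

where $f$ is drawn from a prior $\pi$ on $\mathcal F$. It is the largest expected Kullback–Leibler divergence between the posterior given the sample and the posterior given the estimator.

The second is Le Cam's *deficiency* [13],

$$\delta(n,h)=\inf_K\sup_{f\in\mathcal F}\Big\|P_f-\int K(\cdot\mid T)\,dP_f\Big\|,\tag{2}$$

where $K$ runs over Markov kernels and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. It bounds the increase of risk in every decision problem with loss in $[0,1]$.

The third is the *insufficiency* $\eta(n,h)$ (cf. [14]), defined by (2) with $K(\cdot\mid t)$ required to live on $\{T=t\}$. It measures how far the conditional law of $X$ given $T$ is from being free of $f$. Clearly $\delta\le\eta$.

Let $H=n^{-1/(2s+d)}$ be the usual optimal bandwidth, so that $nH^{2s}=H^{-d}$. Put

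$$\kappa(n,h)=\max_{k_0\le k\le k_1}\ \min(1,nh^d)^{k-1}\,H^{-d}\,(h/H)^{2\min(s,r_k)}.\tag{3}$$

THEOREM 2.1. *For every $d$, $B$, $s$ and $L$ as above there are $c,C,n_0>0$ such that*

$$c\,\kappa(n,h)\le I(n,h)\le C\,\kappa(n,h)\qquad\text{for } n\ge n_0,\ 0<h\le H.$$

*Moreover, if $n\to\infty$ and $0<h=h_n\le H$, then*

$$\eta\to0\iff\kappa\to0,\qquad \eta\to1\iff\kappa\to\infty .$$

THEOREM 2.2. *Let $0<s\le r$, $n\to\infty$ and $0<h=h_n\le H$. Then $\delta(n,h)\to0$ if and only if*

$$h=\begin{cases}o(n^{-1/(2s)})&\text{when } s\ge d/2,\\ o(n^{-k_0/(2s+d(k_0-1))})&\text{when } s<d/2.\end{cases}\tag{4}$$

*Condition* (4) *remains necessary when $s>r$.*

REMARKS. 1. In (3), $H^{-d}$ is the effective number of parameters. The factor $\min(1,nh^d)^{k-1}$ is the order of the proportion of observations that have $k-1$ neighbours within distance $O(h)$.

2. For the piecewise linear hat function, $k_0=k_1=r=2$. If $s\ge2$, then $\eta\to0$ exactly when

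$$h=o\big(\max\{H^{1+d/4},\,Hn^{-1/(d+4)}\}\big).$$

The second term is the larger one when $d^2>8s$. So the decoding of clusters matters for smooth densities too.

3. For $s>r$ we do not determine the threshold for $\delta$. In that range we only show that $\kappa\to0$ is sufficient and (4) is necessary.

**3. Box-spline operators and recoverable polynomials.** From now on $c$ and $C$ denote positive constants depending only on $B,s,L$. Identities between splines hold almost everywhere. The first lemma collects standard facts from [4, Chapters I–III].

LEMMA 3.1. *The function $B$ is bounded, nonnegative, compactly supported and piecewise polynomial of degree at most $\#V-d$, and its integer translates sum to $1$. If $V\setminus W$ does not span $\mathbb R^d$, then $D_W=\prod_{v\in W}D_v$ annihilates every polynomial piece of $B$. Every polynomial annihilated by all such $D_W$ is a locally finite combination of the translates. There is a linear operator*

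$$Q_hg=\sum_\alpha a_\alpha(g)B(\cdot/h-\alpha),\qquad |a_\alpha(g)|\le C\sup_{|x-h\alpha|\le Ch}|g(x)|,$$

*which reproduces the polynomials of degree less than $r$.*

Taylor's formula then gives

$$\|g-Q_hg\|_\infty\le Ch^t[g]_t\qquad(0<t\le r).\tag{5}$$

Note also that $\sum_jQ_hg(X_j)=\sum_\alpha a_\alpha(g)T_\alpha$.

Let $O$ be an open cube on which every translate $B(\cdot-\alpha)$ is a polynomial, and let $\nu$ be the dimension of the span of these polynomials.

LEMMA 3.2. *We have $r_1\ge r_2\ge\dots\ge r$. If $r_k>k$, then $r_k=\infty$. Finally, $r_\nu=r$. In particular $r\le k_0\le k_1\le\nu$.*

*Proof.* If $p$ is $(k+1)$-recoverable, fixing a suitable value of $x_{k+1}$ shows, by Fubini's theorem, that it is $k$-recoverable. Polynomial reproduction gives $r_k\ge r$.

If $r_k>k$, then for each $v\in\mathbb R^d$ the first $k$ power sums of the numbers $v\cdot x_j$ are recoverable. By Newton's identities so are all the others. Powers of linear forms span the polynomials, so $r_k=\infty$.

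Let $1,p_1,\dots,p_{\nu-1}$ be a basis of the span on $O$. Take $W$ with $\#W=r$ and $V\setminus W$ not spanning, and a polynomial $p_\nu$ of degree $r$ with $D_Wp_\nu\ne0$. No nontrivial combination of $p_1,\dots,p_\nu$ is constant. Hence the vectors $(\partial_ip_l(x))_{l\le\nu}$, for $x\in O$ and $i\le d$, span $\mathbb R^\nu$. It follows that

$$(x_1,\dots,x_\nu)\mapsto\Big(\sum_jp_l(x_j)\Big)_{l\le\nu}$$

is a submersion on some open subset of $O^\nu$. There $S_\nu$ is a function of the first $\nu-1$ components. If $p_\nu$ were $\nu$-recoverable, almost all of this open set would be mapped into the graph of a Borel function. This is impossible, since preimages of null sets under a submersion are null. ∎

LEMMA 3.3. *Let $k\ge k_0$. There are an integer $R$ and a monomial $p$ of degree $r_k$ with the following property. Let $Y=(Y_1,\dots,Y_k)$ consist of independent uniform points of $U=[-R,R)^d$, and put*

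$$\|\phi\|_*^2=E\operatorname{Var}\Big(\sum_j\phi(Y_j)\Bigm|S_k(Y)\Big).$$

*Then the seminorm $\|\cdot\|_*$ vanishes on polynomials of degree less than $r_k$, and $\|p\|_*>0$.*

*Proof.* The recoverable polynomials form a linear space, so some monomial $p$ of degree $r_k$ is not among them. Suppose that $\|p\|_*=0$ for every $R$. Then $\sum_jp(x_j)=G_R(S_k(x))$ almost everywhere on $U^k$ for some Borel $G_R$. The function $\limsup_RG_R$ recovers $p$, a contradiction. ∎

EXAMPLE 3.1. For bin counts $r=\nu=1$. For $d=1$ we have $r=\nu=\#V$. In both cases $k_0=k_1=r$.

EXAMPLE 3.2. The hat function has $V=\{e_1,\dots,e_d,e_1+\dots+e_d\}$ and $r=2$. Its pieces are affine, so on $O^2$ the array $S_2$ depends only on $x_1+x_2$. This does not determine $|x_1|^2+|x_2|^2$. Hence $k_0=k_1=2$ in every dimension.

EXAMPLE 3.3. For multilinear binning $V$ contains each $e_i$ twice, and again $r=2$. But now, for $d\ge3$,

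$$2^{\lfloor(d-1)/2\rfloor}<k_0\le\lceil2^d/d\rceil .$$

In particular $k_0=3$ for $d=3$.

Indeed, $S_k$ determines the tensor $\sum_j\bigotimes_{i\le d}(1,x_{ji})$. Split the factors into three groups, the first two of size $\lfloor(d-1)/2\rfloor$. If $k\le2^{\lfloor(d-1)/2\rfloor}$, then almost everywhere the $k$ vectors are linearly independent in each of the first two groups and pairwise independent in the third. Under these conditions the rank one terms are unique, by Kruskal's theorem [12]. On the other hand, on $O^k$ the array $S_k$ is a function of $2^d-1$ polynomials. If $kd\ge2^d$, the constant rank theorem and Fubini's theorem show that it does not determine the points.

EXAMPLE 3.4. Values strictly between $r$ and $\infty$ occur. Let $d=4$ and $V=\{e_1,\dots,e_4,(1,1,1,1),(1,1,2,3)\}$. Then $r=2$, and $\{e_1,e_2\}$ is the only pair whose removal destroys the span. By Lemma 3.1 we can recover the mean of three points and all entries of their covariance matrix except the $(1,2)$ entry. The minor with rows $1,3,4$ and columns $2,3,4$ vanishes, and this determines the missing entry almost everywhere. Hence $r_3\ge3$ and $r_2=\infty$.

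The pieces of $B$ are quadratic. Rotating the four vectors $(x_{1i},x_{2i},x_{3i})$ together about $(1,1,1)$ preserves moments of degree at most two and changes those of degree three. So $r_3=3$.

**4. Proofs.** We assume throughout that $n$ is large and $h\le H$, and write $\lambda=nh^d$. The first three lemmas give the upper bound.

We draw a new sample from the conditional law given $T$, with the density replaced by an estimate. This is a familiar device in parametric problems; see [14] and [1]. Here the estimate must be computed from $T$ itself, since the sample is no longer available to be split.

Let $\ell=1/\lfloor(A_0H)^{-1}\rfloor$, where the large constant $A_0$ will be fixed in the proof of Lemma 4.2. Until then, $c$ and $C$ do not depend on it. Put

$$N=n\ell^d\ge\ell^{-2s},\qquad \omega=(h/\ell)^r\le1/A_0 .$$

Take a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to $1$. For $z\in\ell\mathbb Z^d\cap[0,1]^d$ and $|\gamma|<s$ let

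$$\psi_{z\gamma}(x)=\chi(y)y^\gamma,\qquad y=(x-z)/\ell,\qquad O_z=z+[-2\ell,2\ell]^d.$$

For large $A_0$, the function $Q_h\psi_{z\gamma}$ is supported in $O_z$. By (5), $\|\psi_{z\gamma}-Q_h\psi_{z\gamma}\|_\infty\le C\omega$.

LEMMA 4.1. *One can compute from $T$ a function $\hat u$ and vectors $\hat c_z=N^{-1}\sum_j\beta_z(X_j)$, where $|\beta_z|\le C1_{O_z}$, with the following property. For every $f=e^u1_{[0,1]^d}\in\mathcal F$, the difference $\hat u-u$ agrees on $[0,1]^d$ with*

$$g=g_0+\sum_{z,\gamma}\xi_{z\gamma}\psi_{z\gamma}.$$

*Here $g_0$ is nonrandom, $\xi_{z\gamma}$ is a function of $\hat c_z$, and*

$$[g_0]_t\le C\ell^{s-t}\quad(0<t\le s),\qquad |\xi_{z\gamma}|\le C\min(1,|\hat c_z-E\hat c_z|).\tag{6}$$

*Proof.* The matrices $\big(\ell^{-d}\int_{[0,1]^d}\psi_{z\gamma}(x)y^{\gamma'}dx\big)_{\gamma,\gamma'}$ are positive definite, and as $z$ and $\ell$ vary they take at most $3^d$ values. Replacing $\psi_{z\gamma}$ by $Q_h\psi_{z\gamma}$ changes them by $O(\omega)$. For large $A_0$ the new matrices $\Gamma_z$ therefore have uniformly bounded inverses. Put $\beta_z=\Gamma_z^{-1}(Q_h\psi_{z\gamma})_\gamma$.

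Let $c_z$ and $q_z$ be the vectors of Taylor coefficients at $y=0$, of orders less than $s$, of $e^{u(z+\ell y)}$ and $u(z+\ell y)$. Then $E\hat c_z=c_z+O(\ell^s)$. The vector $q_z$ is a smooth function of $c_z$, which lies in a fixed compact set on which the constant term is positive. Hence $q_z=\Phi(c_z)$ for a bounded, globally Lipschitz map $\Phi$ depending only on $d,s,L$. Set

$$\hat u=\sum_{z,\gamma}\Phi_\gamma(\hat c_z)\psi_{z\gamma},\qquad \xi_{z\gamma}=\Phi_\gamma(\hat c_z)-\Phi_\gamma(E\hat c_z),$$

$$g_0(x)=\sum_z\chi(y)\Big(\sum_\gamma\Phi_\gamma(E\hat c_z)y^\gamma-u(z+\ell y)\Big).$$

As a function of $y$, each summand of $g_0$ has $C^s$ norm $O(\ell^s)$. The supports have bounded overlap, so (6) follows. ∎

Let $\mu(\cdot\mid t)$ be the conditional law of a uniform sample given $T=t$. Let $K(dx\mid t)$ be proportional to $\exp(\sum_j\hat u(x_j))\,\mu(dx\mid t)$. This kernel does not depend on $f$ and lives on $\{T=t\}$. The law $P_f(\cdot\mid t)$ has the same form with $u$ in place of $\hat u$. Therefore

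$$\Psi:=\mathrm{KL}\big(P_f(\cdot\mid T)\,\|\,K(\cdot\mid T)\big)=\log E(e^Z\mid T)-E(Z\mid T)\tag{7}$$

for any $Z$ that differs from $\sum_jg(X_j)$ by a function of $T$.

LEMMA 4.2. *Uniformly in $f\in\mathcal F$, we have $E\Psi\le CH^{-d}(h/H)^{2\min(s,r)}$.*

*Proof.* For fixed $f$ the random function $g$ is determined by $T$. So in (7) we may take

$$Z=\sum_j(g-Q_hg)(X_j)-n\int(g-Q_hg)f=Z'+Z''.$$

Here $Z'$ is the contribution of $g_0$, and

$$Z''=\sum_zZ_z,\qquad Z_z=\sum_\gamma\xi_{z\gamma}\zeta_{z\gamma},$$

where $\zeta_{z\gamma}$ is $\sum_j(\psi_{z\gamma}-Q_h\psi_{z\gamma})(X_j)$ minus its mean. The Jensen and Cauchy–Schwarz inequalities remove the conditioning:

$$E\Psi\le\log Ee^{Z-EZ}\le\tfrac12\log Ee^{2Z'}+\tfrac12\log Ee^{2(Z''-EZ'')}.\tag{8}$$

By (5), (6) and Hoeffding's lemma, the first term is at most $Cn\ell^{2s}(h/\ell)^{2\min(s,r)}$.

For the second term we use a standard fact (see [3]). If $P(|Y|>bt)\le Ce^{-ct}$ for all $t>0$, then

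$$Ee^{t(Y-EY)}\le e^{C't^2b^2}\qquad\text{for } |t|\le c'/b.\tag{9}$$

First replace the sample by a Poisson process of intensity $nf$, keeping the formula for $Z_z$. Let $M_z$ be the largest of $|\hat c_z-E\hat c_z|$ and the numbers $|\zeta_{z\gamma}|/(\omega N)$. Bernstein's inequality gives

$$P(M_z>t)\le Ce^{-cN\min(t,t^2)}.$$

By (6), $|Z_z|\le C\omega N\min(M_z,M_z^2)$. So (9) applies to $Z_z$ with $b=\omega$.

Classify the nodes $z$ by the residue of $z/\ell$ modulo a large fixed integer. Then the cubes $O_z$ of one class are disjoint, and their union has probability $p\le1/2$ under $f$. For the Poisson process, the $Z_z$ of one class are independent. On this union, the point process formed by the original sample has density

$$P\big(\mathrm{Poi}(n(1-p))=n-j\big)\big/P\big(\mathrm{Poi}(n)=n\big)\le C$$

with respect to the Poisson process, where $j$ is the number of points. Apply Hölder's inequality over the classes. For the original sample and some constant $m$ we obtain

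$$Ee^{t(Z''-m)}\le Ce^{Ct^2\sigma^2}\quad\text{for }|t|\le c/\omega,\qquad\text{where }\sigma^2=\omega^2\ell^{-d}.\tag{10}$$

Now fix $A_0$ so large that $c/\omega\ge2$.

Since $\sigma\ge\omega$, we may take $t=\pm c/\sigma$ in (10). Thus (9) applies to $Z''-m$ with $b=\sigma$. If $\sigma$ is below a small constant, the last term of (8) is therefore at most $C\sigma^2$. Otherwise, Jensen's inequality and (10) with $t=\pm2$ give

$$\log Ee^{2(Z''-EZ'')}\le\log Ee^{2(Z''-m)}+\log Ee^{-2(Z''-m)}\le C+C\sigma^2\le C'\sigma^2.$$

As $\ell\asymp H$, the lemma follows. ∎

LEMMA 4.3. *There is $\lambda_0>0$ such that $E\Psi\le C\kappa(n,h)$, uniformly in $f\in\mathcal F$, whenever $\lambda\le\lambda_0$.*

*Proof.* Join two points of $\{\alpha:T_\alpha>0\}$ if their distance is at most the diameter of the support of $B$. Almost surely, each observation contributes to exactly one component of this graph. Call the observations contributing to one component a *cluster*.

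The restriction of $T$ to a component is the array $S_k$ of the rescaled cluster, and its sum is the size $k$ of the cluster. The cluster lies in a ball of radius $Ckh$ determined by $T$. It is connected in the graph that joins observations at distance at most $Ch$.

Condition on $T$ and on the allocation of the indices $1,\dots,n$ to the components. By symmetry, the allocation does not affect the conditional law of $\sum_jg(X_j)$. Prescribing the components and the allocation imposes a separate condition on each cluster, and so does prescribing $T$. The clusters are therefore conditionally independent, and (7) is a sum of one term per cluster.

A cluster of size $k<k_0$ is determined by $T$ and contributes zero. For $k\ge k_0$ let $t_k=\min(s,r_k)$. Subtract from $g$ its Taylor polynomial of degree less than $t_k$ at the centre of the ball. This polynomial is $k$-recoverable and its coefficients are functions of $T$, so the contribution does not change. By (6) and Hoeffding's lemma, the contribution is at most

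$$Ck^2(kh/\ell)^{2t_k}\Big(\ell^s+{\sum}'|\xi_{z\gamma}|\Big)^2.\tag{11}$$

The sum $\sum'$ runs over the at most $Ck^d$ indices for which $O_z$ is within $Ckh$ of the first observation of the cluster.

We bound $E\Psi$ by summing (11) over all connected sets of $k$ observations. There are $k^{k-2}$ labelled trees on $k$ vertices, so, as usual for random geometric graphs [17], the expected number of such sets is at most

$$\binom nk k^{k-2}(Ch^d)^{k-1}\le Cn(C_0\lambda)^{k-1}.$$

Given any $k$ of the observations, the conditional mean of $\xi_{z\gamma}^2$ is at most $C(N^{-1}+k^2N^{-2})\le Ck^2\ell^{2s}$. Hence

$$E\Psi\le C\sum_{k\ge k_0}k^C(C_0\lambda)^{k-1}H^{-d}(h/H)^{2t_k}.$$

Take $\lambda_0=\min(1,1/(2C_0))$. Since $t_k$ is constant for $k\ge k_1$, the terms with $k\ge k_1$ sum to at most a constant times the term $k=k_1$. This gives the bound $C\kappa$. ∎

We turn to the lower bounds. Fix $k\ge k_0$, and take $R,U,p$ from Lemma 3.3. Call the sets $h(U+2R\alpha)$, $\alpha\in\mathbb Z^d$, *cells*. The seminorm $\|\cdot\|_*$ is transferred to each cell by the affine change of variable.

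Define a statistic $T'$ as follows. It records the cell of every observation. In each cell, the observations are put into groups of $k$ in the order of their indices, and fewer than $k$ are left over. Then $T'$ records the array $S_k$ of each rescaled group, and the positions of the observations left over. Thus $T$ is a function of $T'$.

Write $\rho(P,Q)=\int\sqrt{dP\,dQ}$ for the affinity. Let $\Omega$ be a union of $m\ge2$ cells, and let $|\phi|\le1$. Consider $N$ independent points of $\Omega$, where $N$ now denotes an arbitrary integer. Under $P_0$ they are uniform, and under $P_\pm$ their density is proportional to $e^{\pm a\phi}$. Put

$$\Lambda_\pm=dP_\pm/dP_0,\qquad\Lambda'_\pm=E_0(\Lambda_\pm\mid T'),\qquad\rho'=\rho\big(P_+(\cdot\mid T'),P_-(\cdot\mid T')\big),$$

$$\Delta(N)=E_0\big[\min(\Lambda'_+,\Lambda'_-)(1-\rho')\big]\in[0,1].$$

LEMMA 4.4. *Suppose that on every cell $\phi$ is uniformly within $C_1\varepsilon$ of a polynomial of degree less than $r_k$, and that $\|\phi\|_*\ge\varepsilon$ on at least $m/C_1$ cells. There is $c_1=c_1(k,C_1)>0$ such that, for $k\le N\le c_1a^{-2}$,*

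$$\Delta(N)\ge c_1a^2\varepsilon^2\,w(N),\qquad\text{where } w(N)=N\min(1,N/m)^{k-1}.$$

*Proof.* Let $D=\sum_j\phi(X_j)$ and $v=\operatorname{Var}_0(D\mid T')$. The groups are independent given $T'$, so $v$ is the sum of their conditional variances. If $G$ is the number of groups, then $v\le C\varepsilon^2G$ and $v\le kN$. With $D^*$ a conditionally independent copy of $D$,

$$(\rho')^{-2}=E_0(e^{aD}\mid T')\,E_0(e^{-aD}\mid T')=E_0\big(\cosh a(D-D^*)\mid T'\big)\ge1+a^2v.$$

For small $c_1$ we have $a^2v\le1$, and hence $1-\rho'\ge a^2v/4$. Since the minimum is concave,

$$\Delta(N)\ge\frac{a^2}4E_0\big[v\min(\Lambda_+,\Lambda_-)\big]\ge\frac{a^2}4\Big(E_0v-\sum_\pm E_0\big[v|\Lambda_\pm-1|\big]\Big).\tag{12}$$

The expected number of groups in one cell is at least $cw(N)/m$. Indeed, if $N/m\ge2k$ it is at least $N/(2km)$. Otherwise it is at least the probability of exactly $k$ points, which is at least $c(N/m)^k$. Thus $E_0v\ge c\varepsilon^2w(N)$.

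Next, $E_0\Lambda_\pm^2\le(1+Ca^2)^N$ gives $E_0|\Lambda_\pm-1|\le Ca\sqrt N$. The same bound holds conditionally on any $k$ of the points, because their factor in $\Lambda_\pm$ is $1+O(a)$. Now $G$ is at most $N$, and also at most the number of $k$-sets of points lying in a common cell. Therefore

$$E_0\big[v|\Lambda_\pm-1|\big]\le C\varepsilon^2a\sqrt N\,\min(N,N^km^{1-k})=C\varepsilon^2a\sqrt N\,w(N).$$

For small $c_1$ the first term in (12) dominates. ∎

*Proof of Theorem 2.1.* Use Lemma 4.3 if $\lambda\le\lambda_0$. Otherwise use Lemma 4.2 and the term $k=k_1$ of (3). In both cases $\sup_fE\Psi\le C\kappa$. For any prior, $I(f;X\mid T)$ is at most the prior mean of $E\Psi$. Together with the Bretagnolle–Huber inequality [21], this gives

$$I(n,h)\le C\kappa,\qquad\eta(n,h)\le(1-e^{-C\kappa})^{1/2}.\tag{13}$$

For the lower bounds we use a prior with independent random signs, as in [6] and [18]. Let $k$ attain the maximum in (3), and let $q=r_k$. Choose $\phi\in C_c^\infty((0,1)^d)$ with $|\phi|\le1$ that equals a nonzero multiple of $p$ on a small cube and is odd under the reflection $y_1\mapsto1-y_1$.

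Combine the cells into cubical *blocks* of $m=M^d$ cells, with side $\ell=2RMh$. Here $M=M_0$ if $s\le q$, and $M=M_0\lceil H/h\rceil$ if $s>q$, where $M_0$ is a large constant. Keep the blocks contained in $[0,1]^d$; their number is of order $\ell^{-d}$. Let $\phi_i$ be $\phi$ transferred to the $i$th block. For independent uniform signs $\theta_i$ put

$$f_\theta\propto\exp\Big(a\sum_i\theta_i\phi_i\Big)1_{[0,1]^d},\qquad a=c_2\ell^s.\tag{14}$$

For small $c_2$ these densities belong to $\mathcal F$. By Taylor's formula and Lemma 3.3, each $\phi_i$ satisfies the hypotheses of Lemma 4.4 with $\varepsilon=cM^{-q}$. In both cases

$$na^2\varepsilon^2\min(1,\lambda)^{k-1}\asymp\kappa.\tag{15}$$

By the symmetry of $\phi$, the probabilities of the blocks do not depend on $\theta$. Given the allocation of the observations to blocks, the pairs formed by $\theta_i$ and the $N_i$ observations of block $i$ are independent. Observations outside the blocks carry no information.

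The counts $N_i$ are binomial with a common mean $\bar N\asymp n\ell^d$, and $\bar N/m\asymp\lambda$. If $\bar N\ge16k$, call a block *good* when $|N_i-\bar N|\le\bar N/2$; this has probability at least $3/4$. If $\bar N<16k$, call it good when $N_i=k$; this has probability at least $c\bar N^k$.

Since $\ell\le CH$, good blocks satisfy $k\le N_i\le c_1a^{-2}$ when $c_2$ is small. Let $\mathcal K$ be their number. By Lemma 4.4 and (15), there is a nonrandom $\Delta_0\le1$ with

$$\sum_i\Delta(N_i)\ge\Delta_0\mathcal K,\qquad\Delta_0E\mathcal K\ge c\kappa.\tag{16}$$

The count $\mathcal K$ is a difference of two counts of the form $\#\{i:N_i\ge j\}$, each with mean at most $CE\mathcal K$. For a multinomial vector the events $\{N_i\ge j\}$ are negatively correlated. Hence

$$\operatorname{Var}\mathcal K\le CE\mathcal K.\tag{17}$$

The Kullback–Leibler divergence dominates the squared Hellinger distance, so for any three laws

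$$\mathrm{KL}(P\|Q)+\mathrm{KL}(P'\|Q)\ge1-\rho(P,P').$$

Apply this in each block to the two conditional laws given $T'$ and their posterior mixture. We get

$$I(n,h)\ge I(\theta;X\mid T)\ge I(\theta;X\mid T')\ge\tfrac12E\sum_i\Delta(N_i)\ge c\kappa.$$

It remains to bound $\eta$ from below. Let $\tilde X$ be drawn from any kernel allowed in the definition of $\eta$. Let $\mathbf P$ and $\tilde{\mathbf P}$ be the laws of $(\theta,X)$ and $(\theta,\tilde X)$. Since $T'(\tilde X)$ determines $T(\tilde X)=T(X)$, the law of $\tilde X$ given $\theta$ and $T'(\tilde X)$ is a kernel $K'$ free of $\theta$. Disintegrating and applying the Cauchy–Schwarz inequality, we find

$$1-\|\mathbf P-\tilde{\mathbf P}\|\le\rho(\mathbf P,\tilde{\mathbf P})\le\Big(E\,\rho\big(P_\theta(\cdot\mid T'),K'(\cdot\mid T')\big)^2\Big)^{1/2},$$

where $E$ refers to $\mathbf P$.

Let $\theta'$ be a conditionally independent copy of $\theta$ given $T'$. For unit vectors in a Hilbert space,

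$$E\langle e_\theta,e\rangle^2\le\|E(e_\theta\otimes e_\theta)\|=\big(E\langle e_\theta,e_{\theta'}\rangle^2\big)^{1/2}.$$

Apply this, given $T'$, to the square roots of the conditional densities. With $\rho'_i$ the conditional affinity in block $i$, we obtain

$$(1-\eta)^4\le E\prod_{i:\theta_i\ne\theta_i'}(\rho_i')^2\le E\prod_i\big(1-1_{\{\theta_i\ne\theta'_i\}}(1-\rho'_i)\big).$$

Given the allocation to blocks, the factors are independent, and the $i$th has mean

$$1-E_0\Big[\frac{\Lambda_+'\Lambda_-'}{\Lambda_+'+\Lambda_-'}(1-\rho_i')\Big]\le1-\tfrac12\Delta(N_i).$$

Thus $(1-\eta)^4\le Ee^{-\Delta_0\mathcal K/2}$. By (16), (17) and Cantelli's inequality, $P(\mathcal K\le E\mathcal K/2)\le(1+c\kappa)^{-1}$. Consequently,

$$1-(1-\eta)^4\ge(1-e^{-c\kappa})\frac{c\kappa}{1+c\kappa}.$$

With (13), this proves both equivalences. ∎

*Proof of Theorem 2.2.* Put $k=k_0$. Condition (4) says that

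$$nh^{2s}\min(1,\lambda)^{k-1}\to0.$$

For $s\le r$ the left side equals $\kappa$, so sufficiency follows from $\delta\le\eta$ and Theorem 2.1.

Now let $s>0$ be arbitrary, and suppose that the left side stays bounded away from zero along a subsequence. Constants may now depend on this subsequence. After passing to a further subsequence, one of two cases holds.

*Case 1: $k=1$, or $\lambda$ is bounded away from zero.* In (14) take $M=M_0$, all signs equal, and $a=c_3n^{-1/2}$ with $c_3$ small. Since $n^{-1/2}\le Ch^s$, this gives two densities in $\mathcal F$.

Apply Lemma 4.4 with $\Omega$ the union of all blocks. The number $N$ of observations in $\Omega$ has the same law under both densities, and $P(N\ge n/2)\to1$. Given $N$, the affinity of the two laws of $T'$ is $E_0\sqrt{\Lambda'_+\Lambda'_-}$. That of the two laws of $X$ is $E_0[\sqrt{\Lambda'_+\Lambda'_-}\,\rho']$. So the unconditional affinities differ by at least $E\Delta(N)\ge c$.

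Passing from $T'$ to $T$ and applying a kernel can only increase the affinity. Moving one of two laws by $\epsilon$ in total variation changes their affinity by at most $\sqrt{2\epsilon}$. Hence $2\sqrt{2\delta}\ge c$.

*Case 2: $k\ge2$ and $\lambda\to0$.* Now most observations can be read off from $T$. We use a decision problem that rewards only the rare clusters of size $k$.

Let $Y$ be as in Lemma 3.3, and let $Y^*$ be a conditionally independent copy given $S_k(Y)$. With positive probability $Y$ and $Y^*$ are different sets of $k$ distinct points. So the support of their joint law contains a pair $(x,y)$ of configurations in the interior of $U$, with some $y_j\notin\{x_1,\dots,x_k\}$.

Choose a smooth $\phi$, compactly supported in the interior of $U$, with $|\phi|\le1$, $\phi=1$ near every $x_i$, and $\phi=0$ near $y_j$. By adding negative bumps, make the distribution of $\phi(Y_1)$ symmetric. Put

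$$A=\sum_i\phi(Y_i),\qquad A'=E(A\mid S_k(Y)),\qquad\tau=k-\tfrac12,\qquad F(t)=(|t|-\tau)_+.$$

With positive probability the conditional law of $A$ charges both $\{k\}$ and $(-\infty,k-1]$. Jensen's inequality is therefore strict:

$$EF(A)>EF(A').\tag{18}$$

Let $\beta=P(|A|>\tau)>0$.

Use the prior (14), with this $\phi$ and with single cells as blocks. Take $a=c_3(n\lambda^{k-1})^{-1/2}$. By assumption $a\le Cc_3h^s$, so the densities lie in $\mathcal F$ for small $c_3$.

Let $G$ be the expected number of cells with $N_i=k$. Then $G\asymp n\lambda^{k-1}\to\infty$, and we may assume that $a\sqrt G\to b\in(0,\infty)$. As in (17), the number of these cells is $G(1+o_P(1))$. Also

$$E\sum_iN_i1_{\{N_i>k\}}=O(\lambda G)=o(G).\tag{19}$$

The statistician must choose numbers $\sigma_i\in\{-1,0,1\}$, exactly $\lfloor\beta G\rfloor$ of them nonzero, and wins if $\sum_i\sigma_i\theta_i>0$.

Given $X$, the $\theta_i$ are independent with means $m_i=\tanh(aA_i)$, where $A_i=\sum_j\phi_i(X_j)$. Given $T'$, they are independent with means $m_i'=E(m_i\mid T')$. Both means are at most $aN_i$ in absolute value. In cells with $N_i=k$,

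$$m_i=aA_i+O(a^2),\qquad m'_i=aA'_i+O(a^2),$$

where $A'_i$ is the conditional mean of $A_i$ given $T'$ under the uniform law. Given the counts, these pairs $(A_i,A'_i)$ are independent, and their common law is within $O(a)$ of that of $(A,A')$ in total variation.

Knowing $X$, take $\sigma_i=\operatorname{sign}A_i$ in the cells with $N_i=k$ and $|A_i|>\tau$. Drop some of these cells, or add empty ones, to reach the required number; this affects $o_P(G)$ cells. By the law of large numbers,

$$\sum_i\sigma_im_i=aG\big(\beta\tau+EF(A)+o_P(1)\big).$$

Knowing only $T'$, every choice satisfies

$$\sum_i\sigma_im'_i\le a\tau\beta G+a\sum_iF(m'_i/a)=aG\big(\beta\tau+EF(A')+o_P(1)\big).$$

Here cells with $N_i<k$ contribute nothing to the last sum, and those with $N_i>k$ are negligible by (19).

In both experiments the conditional variance of $\sum_i\sigma_i\theta_i$ is $\beta G(1+o_P(1))$, uniformly in $\sigma$, again by (19). Let $\Phi_0$ be the standard normal distribution function. By the Berry–Esseen theorem, the probability of winning with the above rule based on $X$ tends to

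$$\Phi_0\big(b\beta^{-1/2}(\beta\tau+EF(A))\big).$$

For rules based on $T'$, and hence for rules based on $T$, its upper limit is at most

$$\Phi_0\big(b\beta^{-1/2}(\beta\tau+EF(A'))\big).$$

The difference is positive by (18), and it is a lower bound for $\liminf\delta$ along the subsequence. ∎
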